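\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tP}{\tilde{P}}

\begin{document}

\title{When Does a Kernel Predictive Posterior\\ Have a Likelihood?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predictive resampling from a kernel density estimate produces a random probability measure, whose law given the data is used as a posterior. We ask whether this law arises by Bayes' formula from some prior and some likelihood. We treat the classic estimator and its recursive version on $\R^d$, with bandwidths proportional to $n^{-\delta}$ and exponential power or Student kernels. For the classic estimator a likelihood exists if and only if $\delta d<1$. For the recursive estimator the answer depends on the tails and not on the dimension. With a $t_\nu$ kernel and $\nu\delta<1$, all posteriors are equivalent. If $\nu\delta>1$, or if the kernel is Gaussian, distinct data sets give mutually singular posteriors, and the part of the limit outside any ball determines the whole sequence. The reason is a law of the iterated logarithm: off a set of finite Lebesgue measure, which carries all its mass, the recursive limit charges small balls as a Dirichlet process does.
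\end{abstract}

\section{Introduction}\label{sec-intro}

In Bayesian predictive inference, observed data $x=x_{1:n_0}$ are extended to an infinite sequence by sampling repeatedly from a prediction rule. When the predictive measures converge almost surely, the law of their limit is reported as a posterior \citep{fortini2020,fong2023}. No likelihood is specified, and it is natural to ask whether one is implicitly present.

We study this question for two kernel rules. Let $k$ be a probability density on $\R^d$, let $k_h(z)=h^{-d}k(z/h)$, and let $h_n=h_1n^{-\delta}$ with $h_1,\delta>0$. The classic kernel density estimator (KDE) and the recursive estimator of \citet{wolverton1969} draw the next point from
\begin{align}\label{eq-rules}
f_n(z)=\frac1n\sum_{i=1}^n k_{h_n}(z-X_i)
\qquad\text{and}\qquad
\tilde f_n(z)=\frac1n\sum_{i=1}^n k_{h_i}(z-\tX_i),
\end{align}
respectively. \citet{hilbert2026} proved that, if $k$ has a first moment and $h_n=O(n^{-\delta})$, the predictive measures converge weakly almost surely to limits $P$ and $\tP$. That paper also found that $P$ has compact support under a moment condition, while $\tP$ need not. \citet{hcsrs2026} showed, for suitable kernels, that $P$ has a density when $d=1$ and $\delta<1$, and that $f_n$ converges uniformly when $\delta<1/(2d)$. The Gaussian KDE process was studied earlier as a growing cluster by \citet{frieze2025}, who proved that it is bounded and that its spanning tree length has a transition at $\delta=1/d$.

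Whether a statistical model underlies kernel estimation was asked by \citet{west1991}, and \citet{battiston2025} read asymptotic exchangeability as a positive answer in the limit. These results do not compare the posteriors produced by different data. Yet Bayes' formula requires such a comparison, since it makes every posterior absolutely continuous with respect to one prior.

We show that the KDE process meets this requirement exactly when $nh_n^d\to\infty$, the familiar condition for frequentist consistency. The recursive process with a Gaussian kernel fails it for every $\delta$, even when $\tP$ has a density. With Student kernels, the recursive posteriors pass from equivalence to mutual singularity as the degrees of freedom cross $1/\delta$.

The closest precedents we know concern the Dirichlet process. \citet{korwar1973} showed that a nonatomic base measure can be recovered from one realization, and \citet{doss1982} found the exact size of the tails, using small-time laws for the gamma process. We prove a law of the same form for $\tP$. Here there need be no atoms, and the role of the base measure is played by a random series generated by the process itself.

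\section{Posteriors of the Kernel Processes}\label{sec-main}

Set $X_i=\tX_i=x_i$ for $i\le n_0$, where $n_0\ge1$. For $n\ge n_0$ take independent variables $Y_n\sim k$ and $M_n\sim\text{Unif}(\{1,\ldots,n\})$. As in \citet{hilbert2026}, the rules \eqref{eq-rules} are realized by
\begin{align*}
X_{n+1}=X_{M_n}+h_nY_n,\qquad \tX_{n+1}=\tX_{M_n}+h_{M_n}Y_n.
\end{align*}
The convergence proofs apply to any initial data \citep[see][Section~2]{hcsrs2026}. Write $\Pi_x$ and $\tilde\Pi_x$ for the laws of $P$ and $\tP$. The \emph{implied prior} $\Pi$ is the law of $P$ when $n_0=1$ and $x_1$ is drawn from a fixed, everywhere positive density.

We say that a rule \emph{has a likelihood} at sample size $n_0$ if there are a prior $\Pi'$ and functions $L_x\ge0$ such that its posterior is proportional to $L_x(Q)\,\Pi'(dQ)$ for Lebesgue almost every $x$. This asks very little: the prior may depend on $n_0$, and $L_x$ need not be a product. Every exchangeable sequence whose directing measure has a density satisfies it.

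We consider two families of kernels:
\begin{align}\label{eq-kernels}
k(z)\propto e^{-\alpha|z|^q}\quad(\alpha,q>0),
\qquad
k(z)\propto\Big(1+\frac{|z|^2}{\nu}\Big)^{-(d+\nu)/2}\quad(\nu>1).
\end{align}
The first contains the Gaussian and Laplace kernels, and for it we put $\nu=\infty$.

\begin{theorem}[Likelihood for KDE process]\label{thm-kde}
Let $k$ be as in \eqref{eq-kernels} and $h_n=h_1n^{-\delta}$.
\begin{enumerate}[(i)]
\item If $\delta d<1$, then $\Pi_x\ll\Pi$ for every data vector $x$.
\item If $\delta d\ge1$, then for every $n_0$ and every prior $\Pi'$, we have $\Pi_x\perp\Pi'$ for almost every $x$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Likelihood for recursive process]\label{thm-rec}
Let $k$ be as in \eqref{eq-kernels} and $h_n=h_1n^{-\delta}$.
\begin{enumerate}[(i)]
\item If $\nu\delta<1$, then the laws $\tilde\Pi_x$, for all data vectors of all lengths, are equivalent.
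\item If $\nu\delta>1$, then $\tilde\Pi_x\perp\tilde\Pi_{x'}$ whenever $x\ne x'$. Moreover, there is a Borel map $\Psi$, depending neither on the data nor on their number, such that almost surely
\begin{align*}
\Psi\big(\tP|_{\{z:|z|>R\}}\big)=(\tX_1,\tX_2,\ldots)\qquad\text{for every }R>0.
\end{align*}
\end{enumerate}
\end{theorem}

A prior can dominate only countably many mutually singular laws, so Theorem~\ref{thm-rec}(ii) rules out a likelihood at every sample size. It rests on an explicit inversion formula, valid for general kernels and bandwidths. Let $B(y,r)$ be the closed ball and $v(r)$ its volume. For a measure $Q$ of mass at most one, put
\begin{align*}
\ell_Q(y)=\limsup_{r\downarrow0}\frac{v(r)}{\log\log(1/r)}\,\log\frac1{Q(B(y,r))}.
\end{align*}
Also put $\Lambda_n=n\tilde f_n$ and $\Lambda(y)=\lim_n\Lambda_n(y)=\sum_{i\ge1}k_{h_i}(y-\tX_i)$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

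\begin{theorem}[Iterated logarithm for recursive process]\label{thm-lil}
Suppose that $0<h_n\le Cn^{-\delta}$, and that $k$ is a continuous density with $k(z)\le C(1+|z|)^{-d-\nu}$ for some finite $\nu>\max(1,1/\delta)$. Almost surely there is a Borel set $V$ with $\Leb(V)<\infty$ and $\tP(V)=1$ such that
\begin{align*}
\Lambda(y)<\infty\quad\text{and}\quad \ell_{\tP}(y)=\frac1{\Lambda(y)}\qquad\text{for all }y\notin V.
\end{align*}
If $k>0$, the support of $\tP$ is nevertheless almost surely all of $\R^d$.
\end{theorem}

For example, let $d=1$ and $h_n=n^{-1/5}$. The KDE process has a likelihood for every kernel in \eqref{eq-kernels}. The recursive process has one for the $t_4$ kernel, but not for the $t_6$, Laplace or Gaussian kernels.

This failure is not caused by atoms. The conditional mean of $\tilde f_{n+1}$ is the convolution of $\tilde f_n$ with a probability measure, so
\begin{align*}
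\E\|\tilde f_{n+1}\|_2^2\le\E\|\tilde f_n\|_2^2+\|k\|_2^2\,h_{n+1}^{-d}(n+1)^{-2}.
\end{align*}
When $h_n=h_1n^{-\delta}$ and $\delta d<1$ these moments are bounded. Fatou's lemma and Plancherel's theorem then give $\tP$ a density, as in \citet[Theorem~2.5]{hcsrs2026}. In the Gaussian example, this density gives positive mass to every interval and vanishes outside a set of finite length.

Informally, Theorem~\ref{thm-lil} holds for the following reason. Where $\Lambda(y)$ is finite, step $n$ lands in $B(y,r)$ with probability about $\Lambda(y)v(r)/n$. If $T$ is the first index to land there, $\Lambda(y)v(r)\log T$ is nearly a standard exponential variable. The descendants of $T$ stay close to it and have mass about $1/T$. So the logarithm of the mass records the waiting time, and the waiting times at many scales reveal $\Lambda(y)$.

\section{Proofs}\label{sec-proof}

\subsection{Notation}

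Let $\F_n=\sigma(M_j,Y_j:n_0\le j<n)$, and call $M_n$ the \emph{parent} of $n+1$. Positive constants $c,C$ may change from line to line. We use two theorems of L\'evy \citep[Chapter~4]{durrett2019}. By the zero--one law, an event in $\F_\infty$ is almost sure if its conditional probability given $\F_m$ is at least $c$ for all large $m$. By the conditional Borel--Cantelli lemma, infinitely many events of an adapted sequence occur, almost surely on the set where their one-step conditional probabilities have infinite sum.

Given an $\F_m$-measurable set $I_m\subseteq\{1,\ldots,m\}$, define its \emph{family} by $I_{j+1}=I_j\cup\{j+1\}$ if $M_j\in I_j$, and $I_{j+1}=I_j$ otherwise. If $\#I_m=N$ and $0<N<m$, then $\#I_j/j$ is a P\'olya urn martingale with a $\text{Beta}(N,m-N)$ limit. Put
\begin{align*}
\mu_j(B)=\frac1j\#\{i\in I_j:X_i\in B\},\qquad
\tilde\mu_j(B)=\frac1j\sum_{i\in I_j}\int_Bk_{h_i}(z-\tX_i)\,dz.
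\end{align*}
Take independent $\xi_l\sim\text{Bernoulli}(1/l)$ and $Y_l'\sim k$, and set
\begin{align*}
D_{m,j}=\sum_{l=m+1}^j\xi_lh_{l-1}Y_l',\qquad
\tilde D_{m,j}=\sum_{l=m+1}^j\xi_lh_lY_l'.
\end{align*}
We have $(j+1)\E[\mu_{j+1}|\F_j]=j\mu_j+\mu_j*k_{h_j}$, and the same holds for $\tilde\mu_j$ with $h_{j+1}$ in place of $h_j$. Hence
\begin{align}\label{eq-mean}
\E[\mu_j|\F_m]=\mu_m*\operatorname{Law}(D_{m,j}),\qquad
\E[\tilde\mu_j|\F_m]=\tilde\mu_m*\operatorname{Law}(\tilde D_{m,j}).
\end{align}
These are versions of the mean formulas in \citet{hilbert2026} and \citet[Section~4]{hcsrs2026}. The sum of the $\xi_l$ over a block $(b,2b]$ has mean at most one, so its exponential moment is bounded uniformly in $b$. Minkowski's inequality over the blocks $b=2^im$ gives
\begin{align}\label{eq-moment}
\E\Big(\sum_{l>m}\xi_l(h_{l-1}+h_l)|Y_l'|\Big)^p\le Cm^{-p\delta}
\qquad\text{if }p\ge1\text{ and }\E|Y_l'|^p<\infty.
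\end{align}

\subsection{Comparing two data sets}

The kernels in \eqref{eq-kernels} satisfy
\begin{align}\label{eq-shift}
\int\frac{k(z)^2}{\inf_{|u|\le R}k(z-u)}\,dz<\infty\qquad\text{for every }R.
\end{align}
Consider either rule, and data $x,x'$ of the same length $n_0$. Let $\bQ_x$ and $\bQ_{x'}$ be the laws of the imputed sequence. Along a given imputed sequence, let $g_m$ and $g_m'$ be the two predictive densities, and put $\chi_m=\int(g_m-g_m')^2/g_m'$. This is finite by \eqref{eq-shift} and the convexity of $(s,t)\mapsto s^2/t$. Since $\|g_m-g_m'\|_1\le2n_0/m$, the limiting measure is the same function of the imputed sequence under $x$ and $x'$.

The next lemma is an elementary form of the criterion of \citet{kls1977}.

\begin{lemma}\label{lem-compare}
The restriction of $\bQ_x$ to $\{\sum_m\chi_m<\infty\}$ is absolutely continuous with respect to $\bQ_{x'}$.
\end{lemma}

\begin{proof}
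Let $Z_m$ be the density of $\bQ_x$ with respect to $\bQ_{x'}$ on the coordinates up to $m$. Since $\int g_m^2/g_m'=1+\chi_m$, the sequence $Z_m/\prod_{n_0\le j<m}(1+\chi_j)$ is a nonnegative $\bQ_x$-martingale. Thus $\sup_mZ_m<\infty$ almost surely on $\{\sum_m\chi_m<\infty\}$. The singular part of $\bQ_x$ is carried by $\{\limsup_mZ_m=\infty\}$ \citep[Section~4.3]{durrett2019}.
\end{proof}

Let $\Sigma_m$ be the sum of the $m-n_0$ kernels in $mg_m$ that are centered at imputed points. By the Cauchy--Schwarz inequality, for $m>n_0$,
\begin{align}\label{eq-chi}
\chi_m\le\frac{2n_0}{m}\sum_{i=1}^{n_0}\int\frac{k_h(z-x_i)^2+k_h(z-x_i')^2}{\Sigma_m(z)}\,dz,
\end{align}
where $h=h_m$ for the KDE process and $h=h_i$ for the recursive process.

\subsection{Absolute continuity for the KDE process}\label{sec-kde}

For $w\in\R^d$, let $N_m(w)=\#\{n_0<i\le m:|X_i-w|\le h_m\}$. Suppose that $|w-x_i|\le h_m$ for some $i\le n_0$. Each step $m\le j<2m$ independently has $M_j=i$ and $x_i+h_jY_j\in B(w,h_{2m})$ with probability at least $c/m$. So for every $L$ there is $c_L>0$ such that, for all large $m$ and all such $w$,
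\begin{align}\label{eq-seed}
\bP(N_{2m}(w)\ge L\,|\,\F_m)\ge c_L.
\end{align}
By \eqref{eq-moment} we can also fix $C_1$ such that, for all $j\ge m$, the norms of the terms of $D_{m,j}$ sum to at most $C_1h_m$ with probability at least $3/4$. These two facts hold for every $\delta$.

Now assume $\delta d<1$. We show that the counts tend to grow geometrically. Condition on $\F_m$, let $I_m$ be the set counted by $N=N_m(w)\ge1$, and let $A\ge2$ be an integer. Define
\begin{align*}
S=\#\{i\in I_{Am}:X_i\in B(w,h_{Am})\}\le N_{Am}(w).
\end{align*}
With probability $1/2$ there is a first $l\in(m,2m]$ with $\xi_l=1$. With probability at least $1/4$, such an $l$ exists and the other terms of $D_{m,Am}$ have total norm at most $C_1h_m$. The density of the remaining term $h_{l-1}Y_l'$ is at least $ch_m^{-d}$ on $B(0,(C_1+2)h_m)$. Thus \eqref{eq-mean} gives $\E[S|\F_m]\ge cA^{1-\delta d}N$, with $c$ independent of $A$, $m$ and $w$. Fix $A$ so that this is at least $4N$.

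Again by \eqref{eq-mean}, $\E[S|\F_j]=(Am/j)\sum_{i\in I_j}u_j(X_i)$ for $m\le j\le Am$, where the functions $u_j$ are deterministic with values in $[0,1]$. Given $\F_j$, the only random term in $\E[S|\F_{j+1}]$ is bounded by $A\mathbf 1\{M_j\in I_j\}$. Summing the variances of the martingale increments,
\begin{align*}
\operatorname{Var}(S|\F_m)\le\sum_{j=m}^{Am-1}A^2\,\E[\#I_j/j\,|\,\F_m]\le A^3N.
\end{align*}
Chebyshev's inequality gives $\bP(N_{Am}(w)<2N\,|\,\F_m)\le A^3/(4N)$. If $N\ge A^3$, then with conditional probability at least $1-\sum_{l\ge0}2^{-l-2}=1/2$ the count at least doubles at each of the times $Am,A^2m,\ldots$.

Let $\mathcal C$ be the set of $w$ for which there is an $m$ with $N_{A^lm}(w)\ge2^l$ for all $l\ge0$. By \eqref{eq-seed}, $\bP(w\in\mathcal C|\F_m)\ge c$ for large $m$ whenever $|w-x_i|\le h_m$. Averaging over $w\in B(x_1,h_m)$ gives $\bP(\Leb(\mathcal C)>0|\F_m)\ge c$. By the zero--one law, almost surely $\mathcal C$ contains every $x_i$ and has positive measure.

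Put $\epsilon=\log2/\log A$. If $w\in\mathcal C$, then for large $m$ at least $cm^\epsilon$ of the points $X_{n_0+1},\ldots,X_m$ lie within $A^\delta h_m$ of $w$, where $c>0$ is random. By \eqref{eq-shift},
\begin{align*}
\int\frac{k_{h_m}(z-w)^2}{\Sigma_m(z)}\,dz=O(m^{-\epsilon}).
\end{align*}
Hence \eqref{eq-chi} shows that $\sum_m\chi_m<\infty$, $\bQ_x$-almost surely on $\{x'\in\mathcal C^{n_0}\}$.

Finally, suppose $\Pi(E)=0$. The implied prior is a mixture of the laws $\Pi_{x'}$ against a positive density on $(\R^d)^{n_0}$, so $\Pi_{x'}(E)=0$ for almost every $x'$. For such $x'$, Lemma~\ref{lem-compare} gives $\bQ_x(P\in E,\ x'\in\mathcal C^{n_0})=0$. Integrating in $x'$,
\begin{align*}
\int\mathbf 1\{P\in E\}\,\Leb(\mathcal C)^{n_0}\,d\bQ_x=0.
\end{align*}
So $\Pi_x(E)=0$, which proves Theorem~\ref{thm-kde}(i).

\subsection{Singularity for the KDE process}

Assume $\delta d\ge1$. Condition on $\F_m$, let $I_m$ be the set counted by $N=N_m(x_1)\ge1$, and let $B_m=B(x_1,(C_1+1)h_m)$. By \eqref{eq-mean} and the second moment of the beta limit,
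\begin{align*}
\E[\mu_j(B_m)|\F_m]\ge\frac N{2m},\qquad
\E[\mu_j(B_m)^2|\F_m]\le\frac{N(N+1)}{m(m+1)}\le\frac{2N^2}{m^2}.
\end{align*}
By the Paley--Zygmund inequality, $\mu_j(B_m)\ge N/(4m)$ with conditional probability at least $1/32$, for each $j\ge m$. The empirical measures converge weakly to $P$ because $h_n\to0$, so $P(B_m)\ge\limsup_j\mu_j(B_m)$. Together with \eqref{eq-seed}, this yields
\begin{align*}
\bP\big(P(B_{2m})\ge L/(8m)\,\big|\,\F_m\big)\ge c_L/32\qquad\text{for large }m.
\end{align*}
Apply the zero--one law to the union of these events over $m\ge m_0$, for each $m_0$. It follows that infinitely many of them occur almost surely. Since $\Leb(B_{2m})\le C/m$ and $L$ is arbitrary,
\begin{align}\label{eq-spike}
\limsup_{r\downarrow0}P(B(x_1,r))/v(r)=\infty\qquad\text{almost surely}.
\end{align}
By Lebesgue's differentiation theorem, any fixed probability measure has infinite upper density only on a Lebesgue null set. By Fubini's theorem, any prior $\Pi'$ therefore gives probability zero to the property in \eqref{eq-spike} for almost every $x_1$. This proves Theorem~\ref{thm-kde}(ii).

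\subsection{Equivalence for the recursive process}

Assume $\nu\delta<1$, so that $k$ is a Student kernel. By tightness, there is almost surely an integer $R$ such that every predictive measure gives $B(0,R)$ mass at least $3/4$. By the strong law for bounded martingale differences, at least $m/2$ of $\tX_{n_0+1},\ldots,\tX_m$ lie in this ball for large $m$.

For $|w|\le R$ and $h\le h_1$ we have $k_h(z-w)\ge c_Rh^\nu(1+|z|)^{-d-\nu}$. Thus $\Sigma_m(z)\ge cmh_m^\nu(1+|z|)^{-d-\nu}$ for large $m$. The numerators in \eqref{eq-chi} are at most $C(1+|z|)^{-2(d+\nu)}$, so $\chi_m=O(m^{\nu\delta-2})$, which is summable. By Lemma~\ref{lem-compare} and symmetry, posteriors for data of equal length are equivalent. A posterior for shorter data is a mixture of posteriors for longer data, and Theorem~\ref{thm-rec}(i) follows.

\subsection{Displacements in the recursive process}\label{sec-disp}

In this subsection and the next we assume only the hypotheses of Theorem~\ref{thm-lil}. They imply
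\begin{align}\label{eq-tail}
k_h(z)\le Ch^\nu|z|^{-d-\nu}.
\end{align}
Fix $p$ with $\max(1,1/\delta)<p<\nu$, so that $k$ has a $p$th moment. Fix $\gamma>0$ with $\beta=p(\delta-2\gamma)-1>0$. Finally, fix $\kappa>0$ such that $1/\kappa$ is an integer and
\begin{align}\label{eq-kappa}
2\kappa<\gamma,\qquad 2\kappa(d+2)\le\beta,\qquad \kappa(d+\nu)<\nu\delta-1.
\end{align}

For an integer $a\ge n_0$, call $j>a$ an \emph{$a$-founder} if its parent is at most $a$. Every $j>a$ descends from a unique $a$-founder, possibly itself. For $n\ge a$,
\begin{align}\label{eq-founder}
\bP(n+1\text{ is an $a$-founder},\ \tX_{n+1}\in B\,|\,\F_n)=\frac1n\int_B\Lambda_a(z)\,dz.
\end{align}
Let $E_{a,b}$ be the event that some $\tX_j$ with $a<j\le b$ is farther than $a^{-\gamma}$ from its $a$-founder. To bound it we trace lines of descent through dyadic blocks, as in the compact support proof of \citet{hilbert2026}.

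\begin{lemma}\label{lem-short}
We have $\bP(E_{a,b})\le Ca^{-\beta}\log b$ for $n_0\le a<b$, and $|\tX_n|=o(\log n)$ almost surely.
\end{lemma}

\begin{proof}
Let $S_a$ be the supremum, over all lines of descent, of the sum of $j^{-2\gamma}$ over the members $j>a$ of the line. For $m\ge n_0$, the probability that some line has $s$ members in $(m,2m]$ is at most $\binom ms m^{-(s-1)}\le m/s!$. Take $s=\lceil m^{\gamma/2}\rceil$ and $m=2^la$ for $l\ge0$. For large $a$, outside an event of probability at most $Ca^{-\beta}$,
\begin{align*}
S_a\le\sum_{l\ge0}(2^la)^{-3\gamma/2}\le a^{-\gamma}.
\end{align*}
Since $S_0\le a+S_a$ for every $a$, it follows that $S_0<\infty$ almost surely.

Write the length of step $n$ as $\eta_nM_n^{-2\gamma}$, where $\eta_n=M_n^{2\gamma}h_{M_n}|Y_n|$. Then $\E\eta_n^p\le C/n$, and
\begin{align*}
\E[\eta_n^p;M_n>a]\le\frac Cn\sum_{j>a}j^{-1-\beta}\le\frac{Ca^{-\beta}}n.
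\end{align*}
On $E_{a,b}$, either $S_a>a^{-\gamma}$, or some $n<b$ has $M_n>a$ and $\eta_n>1$. This gives the first claim, after enlarging $C$ to cover small $a$. Since $p>1$, the probabilities $\bP(\eta_n>\epsilon\log n)$ are summable for each $\epsilon>0$. Therefore $|\tX_n|\le\max_i|x_i|+S_0\max_{j<n}\eta_j=o(\log n)$.
\end{proof}

\begin{lemma}\label{lem-good}
Almost surely, the complement of
\begin{align*}
G=\{y:|y-\tX_i|\ge i^{-\kappa}/4\text{ for all }i\ge1\}
\end{align*}
has finite Lebesgue measure. For $y\in G$,
\begin{align}\label{eq-local}
\lim_{a\to\infty}\ \sup_{|z-y|\le a^{-\kappa}/8}\Lambda_a(z)=\Lambda(y)<\infty.
\end{align}
\end{lemma}

\begin{proof}
For $l\ge0$ put $a_l=4^{l/\kappa}$, $\rho_l=4^{-l}$ and
\begin{align*}
U_l=\bigcup_{j=0}^l\ \bigcup_{i\le a_j}B(\tX_i,\rho_j).
\end{align*}
If $y\notin U_l$ and $i\le a_l$, then $|y-\tX_i|\ge i^{-\kappa}/4$, as one sees from the least $j$ with $i\le a_j$. In particular $G^c\subseteq\bigcup_lU_l$. For such $y$ and $i$ we also have $|z-\tX_i|\ge|y-\tX_i|/2$ for all $z\in B(y,2\rho_{l+1})$.

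For $a_l\ge n_0$, let $W_l$ be the set of $y\notin U_l$ within $2\rho_{l+1}$ of an $a_l$-founder of index at most $a_{l+1}$. The ratio $a_{l+1}/a_l$ is constant, so \eqref{eq-founder}, \eqref{eq-tail} and \eqref{eq-kappa} give
\begin{align*}
\E[\Leb(W_l)|\F_{a_l}]
\le C\rho_l^d\sum_{i\le a_l}h_i^\nu\int_{|u|\ge i^{-\kappa}/4}|u|^{-d-\nu}\,du
\le C\rho_l^d\sum_{i\ge1}i^{-\nu\delta+\kappa\nu}\le C\rho_l^d.
\end{align*}
Thus $\sum_l\Leb(W_l)<\infty$ almost surely. By Lemma~\ref{lem-short}, $E_{a_l,a_{l+1}}$ fails for all large $l$. Since $a_l^{-\gamma}\le\rho_{l+1}$ for $l\ge1$, we then have $U_{l+1}\subseteq U_l\cup W_l$. Each $U_l$ has finite measure, so their union does too.

If $y\in G$, $|z-y|\le a^{-\kappa}/8$ and $i\le a$, then $k_{h_i}(z-\tX_i)\le Ci^{-\nu\delta+\kappa(d+\nu)}$ by \eqref{eq-tail}. This is summable, so dominated convergence and the continuity of $k$ give \eqref{eq-local}.
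\end{proof}

\subsection{Small balls for the recursive process}

The next lemma converts hitting times into masses.

\begin{lemma}\label{lem-mass}
Let $n>n_0$, $y\in\R^d$ and $r,r',u>0$.
\begin{enumerate}[(a)]
\item $\bP\big(\tP(B(\tX_n,r))<u/(2n)\,\big|\,\F_n\big)\le u+Cn^{-\delta}/(ur)$.
\item On the event $\{\min_{i\le n}|\tX_i-y|\ge r+r'\}$, we have $\E[\tP(B(y,r))|\F_n]\le C(r')^{-p}/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $I_n=\{n\}$ and $B=B(\tX_n,r)$. The total mass of $\tilde\mu_j$ tends to $W\sim\text{Beta}(1,n-1)$, and $\bP(W<u/n|\F_n)\le u$. Since $\tilde\mu_j$ is part of the $j$th predictive measure and $B$ is closed,
\begin{align*}
\tP(B)\ge W-\liminf_j\tilde\mu_j(B^c).
\end{align*}
By \eqref{eq-mean}, \eqref{eq-moment} and Fatou's lemma, this lower limit has conditional mean at most $Cn^{-1-\delta}/r$. Markov's inequality at level $u/(2n)$ gives (a).

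For (b), take $I_n=\{1,\ldots,n\}$, and let $O$ be the open ball of radius $r+r'/2$ about $y$. By \eqref{eq-mean} and \eqref{eq-moment},
\begin{align*}
\E[\tilde\mu_j(O)|\F_n]\le\frac{C}{n(r')^p}\sum_{i\le n}(i^{-p\delta}+n^{-p\delta})\le\frac{C}{n(r')^p}.
\end{align*}
Now use $\tP(O)\le\liminf_j\tilde\mu_j(O)$ and Fatou's lemma.
\end{proof}

We now prove Theorem~\ref{thm-lil}. Write $\psi(r)=\log\log(1/r)/v(r)$. Fix $y\in\R^d$ and rational numbers $\lambda>0$ and $\theta\in(0,1)$. Throughout, $j$ is large.

\medskip\noindent\emph{Upper bound.}
Fix $m\ge n_0$, condition on $\F_m$, and suppose $\Lambda_m(y)>\lambda$. Set
\begin{align*}
r_j=\theta^j,\qquad a_j=\lceil\exp(r_j^{-1/2})\rceil,\qquad b_j=\lceil\exp(\psi(r_j)/(\theta\lambda))\rceil.
\end{align*}
Let $T_j$ be the first $n>a_j$ with $\tX_n\in B(y,r_j)$. For $n\ge m$ we have $\Lambda_n\ge\Lambda_m\ge\lambda$ on this ball. Since $v(r_j)\log a_j\to0$,
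\begin{align*}
\bP(T_j>b_j|\F_m)\le\exp\big(-\lambda v(r_j)\log(b_j/a_j)\big)\le Cj^{-1/\theta}.
\end{align*}
Apply Lemma~\ref{lem-mass}(a) at the stopping time $T_j$, with $u=r_j$ and $r=r_{j-1}-r_j$. The error probability is at most $r_j+Ca_j^{-\delta}r_j^{-2}$. Both bounds are summable, so almost surely $\tP(B(y,r_{j-1}))\ge r_j/(2b_j)$ for all large $j$. For $r_{j-1}\le r\le r_{j-2}$ this gives
\begin{align*}
\log\frac1{\tP(B(y,r))}\le(1+o(1))\frac{\psi(r_j)}{\theta\lambda}\le(1+o(1))\frac{\psi(r)}{\theta^{2d+1}\lambda}.
\end{align*}
Varying $m$, $\lambda$ and $\theta$, we conclude that $\ell_{\tP}(y)\le1/\Lambda(y)$ almost surely.

\medskip\noindent\emph{Lower bound.}
Now set
\begin{align*}
r_j=(j!)^{-2},\qquad a_j=(j!)^{1/\kappa},\qquad b_j=\lceil\exp(\theta\psi(r_j)/\lambda)\rceil.
\end{align*}
Then $a_j<b_{j-1}<b_j$ and $\log\log(1/r_j)\sim\log j$. Let $H_j\in\F_{a_j}$ be the event that $B(y,r_j)$ contains none of $\tX_1,\ldots,\tX_{a_j}$ and that $\Lambda_{a_j}\le\lambda$ on this ball. Since $a_j^{-\kappa}=\sqrt{r_j}$, Lemma~\ref{lem-good} shows that $H_j$ holds for all large $j$ on the event
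\begin{align*}
H=\{y\in G,\ \Lambda(y)<\lambda\}.
\end{align*}

Call an $a_j$-founder lying in $B(y,r_j)$ a \emph{$j$-hit}. By \eqref{eq-founder}, the probability that $H_j$ holds and some $j$-hit has index at most $b_{j-1}$ is bounded by
\begin{align*}
\lambda v(r_j)\log b_{j-1}\le Cj^{-2d}\log j,
\end{align*}
which is summable. Let $F_j\in\F_{b_j}$ be the event that no $j$-hit has index in $(b_{j-1},b_j]$. On $H_j$,
\begin{align*}
\bP(F_j|\F_{b_{j-1}})\ge\prod_{n=b_{j-1}}^{b_j-1}\Big(1-\frac{\lambda v(r_j)}n\Big)\ge j^{-\theta+o(1)},
\end{align*}
which is not summable. By the two Borel--Cantelli lemmas, almost surely on $H$ there are infinitely many $j$ with no $j$-hit of index at most $b_j$.

By Lemma~\ref{lem-short} and \eqref{eq-kappa}, we have $\bP(E_{a_j,b_j})\le Cr_j^{\beta/(2\kappa)-d-1}\le Cr_j$ and $a_j^{-\gamma}=o(r_j)$. Hence, almost surely on $H$,
\begin{align}\label{eq-empty}
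\min_{i\le b_j}|\tX_i-y|\ge\theta r_j
\end{align}
for infinitely many $j$. By Lemma~\ref{lem-mass}(b), the probability that \eqref{eq-empty} holds and $\tP(B(y,\theta^2r_j))>r_j^{-p-1}/b_j$ is at most $Cr_j$, which is summable. So almost surely on $H$, for infinitely many $j$,
\begin{align*}
\log\frac1{\tP(B(y,\theta^2r_j))}\ge(1-o(1))\frac{\theta\psi(r_j)}\lambda=(1-o(1))\frac{\theta^{2d+1}\psi(\theta^2r_j)}\lambda.
\end{align*}
Varying $\lambda$ and $\theta$ gives $\ell_{\tP}(y)\ge1/\Lambda(y)$ almost surely on $\{y\in G\}$.

\medskip\noindent\emph{The set $V$.}
The upper limit defining $\ell_Q(y)$ may be taken over rational radii, so it is jointly Borel in $(Q,y)$. Let $V$ be the complement of $\{y\in G:\ell_{\tP}(y)=1/\Lambda(y)\}$. By Fubini's theorem and Lemma~\ref{lem-good}, $\Leb(V)<\infty$ almost surely.

If $y\notin V$, then $\ell_{\tP}(y)>0$, so $\tP(B(y,2^{-j}))\le2^{-j(d+1)}$ for infinitely many $j$. A fixed bounded set can be covered by $O(2^{jd})$ cubes of diameter $2^{-j}$, so its points satisfying this inequality have $\tP$-mass $O(2^{-j})$. Summing over $j$ shows that $\tP(V^c)=0$.

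Finally, if $k>0$, the upper bound makes $\ell_{\tP}$ finite at every rational point, and so $\tP$ has full support. This proves Theorem~\ref{thm-lil}.

\subsection{Singularity for the recursive process}

Assume the hypotheses of Theorem~\ref{thm-rec}(ii). Theorem~\ref{thm-lil} applies, with any large finite $\nu$ for the exponential power kernels. The number $\kappa$ in \eqref{eq-kappa} does not depend on the data. For a sequence $z=(z_i)_{i\ge1}$ in $\R^d$, write $\Lambda^z(y)=\sum_ik_{h_i}(y-z_i)$.

Let $\mathcal A$ be the set of pairs $(z,Q)$, with $Q$ a measure of mass at most one, such that $|z_i|=o(\log i)$ and, for all $y$ outside a set of finite Lebesgue measure,
\begin{align*}
\inf_ii^\kappa|y-z_i|\ge1/4\qquad\text{and}\qquad\ell_Q(y)=1/\Lambda^z(y).
\end{align*}
This set is Borel, by Fubini's theorem. Lemma~\ref{lem-unique} in the appendix shows that the projection $(z,Q)\mapsto Q$ is injective on $\mathcal A$. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse \citep[Section~15.A]{kechris1995}. So there is a Borel map $\Psi$ with $\Psi(Q)=z$ for all $(z,Q)\in\mathcal A$.

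By Lemmas~\ref{lem-short} and~\ref{lem-good} and Theorem~\ref{thm-lil}, $(\tX_{1:\infty},\tP)\in\mathcal A$ almost surely, whatever the data. Restricting $\tP$ to the complement of a closed ball leaves $\ell_{\tP}$ unchanged outside the ball, so the pair remains in $\mathcal A$. This proves the reconstruction formula.

In particular, $\tilde\Pi_x$ is carried by the measures $Q$ for which $\Psi(Q)$ begins with $x$. These sets are disjoint for $x\ne x'$ unless one vector extends the other. If $x'$ extends $x$, the set for $x'$ is $\tilde\Pi_x$-null, because the first imputed point has a density. This proves Theorem~\ref{thm-rec}(ii).

\section{Discussion}\label{sec-conc}

Both kernel processes are asymptotically exchangeable, and at the usual bandwidths both limits have densities. Our results show that these properties do not ensure a likelihood. In the KDE process the kernel at an observation shrinks, and when $nh_n^d\to\infty$ it is hidden among a growing number of nearby kernels. In the recursive process it keeps its width. With light tails it remains a positive fraction of $\Lambda$ at all points outside a set of finite measure, and can be detected there.

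For the Gaussian recursive rule, adding one observation therefore produces a posterior singular to the previous one, as does exchanging two unequal observations. Draws of $\tP$ cannot be updated by reweighting. These are statements about the entire limiting measure. The reconstruction reads masses that are exponentially small in $r^{-d}$, and it does not prevent the posteriors of a mean or a quantile from being close.

Among the kernels in \eqref{eq-kernels}, one case is not settled here: the recursive process with $\nu\delta=1$, such as the $t_5$ kernel with $h_n=n^{-1/5}$. There our bound on $\chi_m$ is not summable, and Theorem~\ref{thm-lil} does not apply. Continuous compactly supported kernels are covered by Theorem~\ref{thm-lil}, but not by Theorems~\ref{thm-kde} and~\ref{thm-rec}.

\appendix

\section*{Appendix 1}

\begin{lemma}\label{lem-unique}
Assume the hypotheses of Theorem~\ref{thm-rec}(ii), and take $\kappa$ as in \eqref{eq-kappa}. Let $|z_i|+|z_i'|=o(\log i)$. Suppose that all $y$ outside a set of finite Lebesgue measure satisfy
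\begin{align}\label{eq-agree}
\min(|y-z_i|,|y-z_i'|)\ge i^{-\kappa}/4\ \text{ for all }i,\qquad \Lambda^z(y)=\Lambda^{z'}(y).
\end{align}
Then $z=z'$.
\end{lemma}

\begin{proof}
Suppose that $j$ is the first index with $z_j\ne z_j'$. By polar coordinates, for almost every unit vector $u$ there are arbitrarily large $t$ such that $y=tu$ satisfies \eqref{eq-agree}. We let $t\to\infty$ through these values. Note that $\max_{i\le e^t}(|z_i|+|z_i'|)=o(t)$.

\medskip\noindent\emph{Exponential power kernels.}
Choose $u$ with $u\cdot(z_j-z_j')\ne0$, and choose $\epsilon>0$ with $(1-\epsilon)/h_{j+1}>1/h_j$. Since $|tu-z_j'|^q-|tu-z_j|^q\sim qt^{q-1}u\cdot(z_j-z_j')$,
\begin{align}\label{eq-lead}
|k_{h_j}(tu-z_j)-k_{h_j}(tu-z_j')|=\exp\big(-(\alpha+o(1))(t/h_j)^q\big).
\end{align}
In either series, the terms with $j<i\le e^t$ sum to at most
\begin{align*}
C\sum_{i>j}h_i^{-d}\exp\big(-\alpha((1-\epsilon)t/h_i)^q\big)\le C\exp\big(-\alpha((1-\epsilon)t/h_{j+1})^q\big).
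\end{align*}
By \eqref{eq-agree} and $\kappa<\delta$, the terms with $i>e^t$ sum to at most
\begin{align*}
C\sum_{i>e^t}i^{\delta d}\exp\big(-ci^{(\delta-\kappa)q}\big)\le\exp(-e^{ct}).
\end{align*}
Both sums are negligible compared with \eqref{eq-lead}, which contradicts \eqref{eq-agree}.

\medskip\noindent\emph{Student kernels.}
Here all terms have the same order at infinity, so we use the full asymptotic expansion. Put $s=(d+\nu)/2$, $\tau_i=\sqrt\nu\,h_i$, $w_i=(z_i,\tau_i)$ and $w_i'=(z_i',\tau_i)$. For a constant $C_0>0$,
\begin{align*}
\Lambda^z(y)=C_0\sum_i\tau_i^\nu(\tau_i^2+|y-z_i|^2)^{-s}.
\end{align*}
For $y\ne0$ and $w=(a,\tau)\in\R^{d+1}$, let $T_m(y;w)$ be the term of degree $m$ in the Taylor expansion of $(\tau^2+|y-a|^2)^{-s}$ at $w=0$. It is homogeneous of degree $-2s-m$ in $y$. When $|w|\le|y|/2$, the remainder after the terms $m<N$ is at most $C_N|w|^N|y|^{-2s-N}$.

Each series $\sum_i\tau_i^\nu|w_i|^m$ converges, and its terms with $i>e^t$ sum to $O(e^{-ct})$. The same tail bound holds for $\Lambda^z(tu)$, by \eqref{eq-agree} and \eqref{eq-kappa}. Thus, for every $N$,
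\begin{align*}
\Lambda^z(tu)=C_0\sum_{m<N}t^{-2s-m}\sum_i\tau_i^\nu T_m(u;w_i)+O(t^{-2s-N}),
\end{align*}
and likewise for $z'$. Comparing coefficients, and then using continuity in $u$ and homogeneity, we get
\begin{align}\label{eq-coeff}
\sum_i\tau_i^\nu\big(T_m(y;w_i)-T_m(y;w_i')\big)=0\qquad(m\ge0,\ y\ne0).
\end{align}

Write $(\sigma)_l$ for the rising factorial, and set
\begin{align*}
g(t)=\sum_{l\ge0}\frac{(t/4)^l}{l!\,(\nu/2+1)_l}.
\end{align*}
Let $\varphi_m(w;\zeta)$ be the part of degree $m$ in $\zeta$ of $e^{-a\cdot\zeta}g(-\tau^2\zeta\cdot\zeta)$. The identity
\begin{align}\label{eq-laplace}
\Delta^l|y|^{-2s}=4^l(s)_l(\nu/2+1)_l\,|y|^{-2s-2l},
\end{align}
together with the binomial series in $\tau^2$ and Taylor's formula in $a$, gives $T_m(y;w)=\varphi_m(w;\nabla)|y|^{-2s}$. Hence \eqref{eq-coeff} says that $\Phi_m(\nabla)|y|^{-2s}=0$, where
\begin{align*}
\Phi_m(\zeta)=\sum_i\tau_i^\nu\big(\varphi_m(w_i;\zeta)-\varphi_m(w_i';\zeta)\big).
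\end{align*}

We claim that $\Phi_m=0$. It has a unique decomposition $\sum_l|\zeta|^{2l}H_{m-2l}(\zeta)$, where $H_n$ is a harmonic polynomial, homogeneous of degree $n$. By Hobson's formula \citep{hobson1931}, such a polynomial satisfies
\begin{align*}
H_n(\nabla)|y|^{-2\sigma}=(-2)^n(\sigma)_nH_n(y)|y|^{-2\sigma-2n}.
\end{align*}
With \eqref{eq-laplace}, this gives $\Phi_m(\nabla)|y|^{-2s}=|y|^{-2s-2m}\sum_lc_l|y|^{2l}H_{m-2l}(y)$ with every $c_l\ne0$. By uniqueness of the decomposition, each $H_{m-2l}$ vanishes, and the claim follows.

Now sum the identities $\Phi_m(\zeta)=0$ over $m$, at $\zeta=-\mathrm i\omega$ with $\omega\in\R^d$. The double series converges absolutely, because $|z_i|+|z_i'|=o(\log i)$ and $\nu\delta>1$. We obtain
\begin{align*}
\sum_{i\ge j}\tau_i^\nu g(\tau_i^2|\omega|^2)\big(e^{\mathrm i\omega\cdot z_i}-e^{\mathrm i\omega\cdot z_i'}\big)=0.
\end{align*}
All coefficients of the entire function $g$ are positive, so $g(\theta t)/g(t)\to0$ as $t\to\infty$ whenever $0<\theta<1$. Divide by $g(\tau_j^2|\omega|^2)$ and apply dominated convergence. It follows that $e^{\mathrm i\omega\cdot z_j}-e^{\mathrm i\omega\cdot z_j'}\to0$ as $|\omega|\to\infty$, which is impossible when $z_j\ne z_j'$.
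\end{proof}

\end{document}
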